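# The tailing-off threshold of column generation for diverse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malaguti, Monaci and Paronuzzi compute $p$ near-optimal solutions with large total Hamming distance by column generation. Their algorithm starts from an optimal solution and adds one best column per iteration. We determine, up to a constant factor and for even $p$, the relative gap that it can guarantee in polynomially many iterations. If the multipliers are truncated to their natural range, then for every $p\ge2$ the master reaches a fraction $(1-\epsilon)(p-1)/(p+1)$ of the LP bound within $O(p/\epsilon^3)$ iterations. Our main result is that no rule for selecting optimal multipliers improves the order $1/p$ of this gap. For every even $p$, we construct instances with $n$ core binary variables on which every choice of optimal dual solutions and of best columns leaves a relative gap $\Omega(1/p)$ for $2^{\Omega(n^{1/4})}$ iterations. On these instances pricing is solvable by inspection, and a compact LP gives the same bound.

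**Keywords:** Diversity of solutions; Column generation; Cutting-plane methods; Lower bounds

## 1 Introduction

Column generation often improves quickly at first and then makes little progress for a long time. This tailing-off is commonly associated with degeneracy of the master problem. When many dual solutions are optimal, a solver may return one that guides the pricing poorly. A popular remedy is to choose a better optimal dual solution, for instance a central one.

Malaguti, Monaci and Paronuzzi [13] apply column generation to the *Diversity Optimization Problem* (DOP), and solve the master by a barrier method without crossover. They study the strength of their formulations and the difficulty of pricing, but do not bound the number of iterations. We ask how much any choice of optimal dual solutions can achieve in their algorithm.

### 1.1 Problem definition and algorithm

An instance of DOP consists of a mixed-integer linear program (MILP) with $n$ *core* binary variables, a tolerance $\alpha$, and an integer $p\ge2$. Let $X\subseteq\{0,1\}^n$ be the set of core vectors of the feasible solutions whose cost is at most $1+\alpha$ times the optimum. Its elements are the *columns*. The goal is to select $p$ columns, possibly repeated, with maximum total pairwise Hamming distance. We denote this maximum by $z_{DOP}$.

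A variable equal to one in $j$ of the selected columns contributes $j(p-j)$. Let $f$ be the piecewise linear interpolation of these values on $[0,p]$. For a *pool* $S\subseteq X$, the master LP of [13, Section 4] has value
$$z(S)=\max\Big\{\sum_i f(r_i):\ r\in p\cdot\operatorname{conv}S\Big\}.$$
The LP bound is $z_{LP}=z(X)$.

Let $r$ be any optimal solution of the master. By complementary slackness, $\lambda\in\mathbb R^n$ is an optimal vector of multipliers for the frequency constraints if and only if
$$r_i\in\arg\max_{0\le u\le p}\,\{f(u)+\lambda_iu\}\qquad\forall i,\tag{1}$$
$$p\,\lambda\cdot x\ge\lambda\cdot r\qquad\forall x\in S.\tag{2}$$
Pricing returns a column $x$ that minimizes $\lambda\cdot x$ over $X$. For this column, (1) gives
$$z_{LP}-z(S)\le\lambda\cdot(r-px).\tag{3}$$

A *run* starts with the column of an optimal solution of the MILP. Each iteration chooses any optimal $\lambda$ and adds any column minimizing $\lambda\cdot x$, until (2) holds on all of $X$. Columns are never deleted.

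We call the multipliers *bounded* if $|\lambda_i|\le p-1$ for all $i$. A larger absolute value can occur only when $r_i\in\{0,p\}$, and truncating it preserves (1) and (2). Hence bounded optimal multipliers are always available.

**Simple instances.** We call an instance *simple* if $X$ is an explicit union of subcubes $\{x\in\{0,1\}^n:l^j\le x\le u^j\}$, the first of which is a single point. For any $\alpha>0$, such a set arises from the disjunctive model [3]
$$\min\Big\{y_1+(1+\alpha)\sum_{j>1}y_j:\ \sum_jy_j=1,\ \ \sum_jl^jy_j\le x\le\sum_ju^jy_j,\ \ x,y\text{ binary}\Big\}.$$
The first point is the unique optimum, and pricing is solvable by inspection. The LP relaxation of this model projects onto $\operatorname{conv}X$. Therefore the relaxation of the compact frequency-based formulation of [13] already has value $z_{LP}$.

## 2 Related literature

Lübbecke and Desrosiers [12] survey tailing-off and its remedies. Interior point stabilization [16] selects among the optimal dual solutions. Other forms of stabilization [8] modify the master.

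In the dual space, column generation is Kelley's cutting-plane method [11]. An example due to Nemirovski (see [15, Section 3.3.2]) shows that this method can take exponentially many steps at constant accuracy. That example relies on unfavorable choices among the optimal points of the model.

Zhang and Sandholm [17] prove exponential lower bounds for the related double oracle algorithm. Their bounds for extensive-form games require adversarial tie-breaking. Those that hold under any tie-breaking concern stochastic games in which both players have exponentially many strategies, so the restricted problem grows in both rows and columns.

Exponential examples are also known for Wolfe's method [6, 7] and, under every pivot rule, for the active-set method on convex maximization [2]. These methods do not reoptimize over all the points generated so far.

For diversity maximization, Cevallos et al. [4] exploit the concavity of the total distance, and Hanaka et al. [9] obtain the ratio $\max\{1-2/p,1/2\}$ for distinct solutions by local search. These guarantees concern other algorithms.

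### 2.1 Problem positioning

The master of DOP leaves little room for a hard example. Its columns are binary and have no costs, and all core variables have the same objective function. Moreover, a lower bound for all runs must start from a single column and must hold against a rule that knows the whole instance. We are not aware of a published lower bound for column generation that combines binary data, a constant gap and arbitrary optimal multipliers.

**Contributions.** First, for all $p\ge2$, we show that runs with bounded multipliers approach the ratio $(p-1)/(p+1)$ in polynomially many iterations. For even $p$, some such runs stall near $p/(p+2)$, so the threshold for the worst rule is $2/p+O(1/p^2)$ (Section 3).

Second, for even $p$, we construct simple instances on which all runs stall at a gap $\Omega(1/p)$ (Theorem 5.1). The threshold for the best rule therefore has the same order as that for the worst rule with bounded multipliers.

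Finally, for large even $p$, we show that the same loss affects the integer solutions obtained from the pool (Corollary 5.6).

## 3 Runs with bounded multipliers

### 3.1 A guarantee

When the master value barely moves, each multiplier stays essentially within an interval of length two. A large gap then requires the new columns to be far from each other, which in turn makes the master value large.

**Theorem 3.1.** *Let $p,L\ge2$ be integers. In every run with bounded multipliers, the pool $S$ obtained after $pL^3$ iterations, or at earlier termination, satisfies*
$$z(S)\ge\Big(1-\frac{11}{L}\Big)\frac{p-1}{p+1}\,z_{LP}.$$

*Proof.* Assume that the run has not terminated, and split it into $pL$ phases of $L^2$ iterations. In some phase the master value grows by at most $\gamma=z_{LP}/(pL)$. Let $r$ be optimal at the start of that phase, let $j_i$ be an integer nearest to $r_i$, and put $\hat\lambda_i=2j_i-p$.

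Consider an iteration of the phase, with solution $r'$ and multipliers $\lambda$. Define
$$D_i=f(r'_i)+\lambda_ir'_i-f(r_i)-\lambda_ir_i.$$
Then $D_i\ge0$ by (1), and $\sum_iD_i\le\gamma$ by (2).

If $\lambda_i>\hat\lambda_i+1$, boundedness gives $j_i<p$. The function $f(u)+\lambda_iu$ then has slope at least $\lambda_i-\hat\lambda_i-1$ on $[r_i,j_i+1]$, an interval of length at least $1/2$. Thus $D_i\ge(\lambda_i-\hat\lambda_i-1)/2$. The case $\lambda_i<\hat\lambda_i-1$ is symmetric, so
$$\sum_i\max\{0,|\lambda_i-\hat\lambda_i|-1\}\le2\gamma.$$
Let $x$ be the column generated in this iteration and $x'$ any earlier column. By (2) and (3),
$$z_{LP}-z(S)\le p\lambda\cdot(x'-x)\le p\hat\lambda\cdot(x'-x)+p\|x'-x\|_1+2p\gamma.\tag{4}$$

Let $\Delta$ be the Hamming diameter of $X$, so that $z_{LP}\ge\lfloor p^2/4\rfloor\Delta\ge2p^2\Delta/9$. The values $\hat\lambda\cdot x$ lie in an interval of length $p\Delta$. Hence $L$ columns of the phase have values within $p\Delta/L$ of each other.

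Let $\bar x$ be the mean of these columns. Jensen's inequality for a binomial variable gives $f(pu)\ge p(p-1)u(1-u)$. Their mean pairwise distance is therefore
$$\frac{2L}{L-1}\sum_i\bar x_i(1-\bar x_i)\le\frac{2L}{L-1}\cdot\frac{z(S)}{p(p-1)}.$$
Applying (4) to a closest pair yields
$$z_{LP}-z(S)\le\frac{2z(S)}{p-1}+\Big(\frac92+4+2\Big)\frac{z_{LP}}L,$$
which implies the claim. □

### 3.2 A slow run

From now on $p=2q$ is even, and we write columns as sign vectors $a=2x-\mathbf 1$. Let $\varphi$ be the piecewise linear interpolation of $qu^2$ at the multiples of $1/q$ in $[-1,1]$. With $\bar a=r/q-\mathbf 1\in\operatorname{conv}S$, the objective becomes
$$nq^2-q\,\Phi(\bar a),\qquad\text{where }\Phi(\bar a)=\sum_i\varphi(\bar a_i).$$
Condition (1) says that $\lambda_i$ is a subgradient of $\varphi$ at $\bar a_i$, relative to $[-1,1]$. Condition (2) becomes
$$\lambda\cdot a\ge\tau:=\lambda\cdot\bar a\qquad\forall a\in S,\tag{5}$$
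with equality for columns of positive weight. Pricing minimizes $\lambda\cdot a$.

The function $\varphi$ is $2q$-Lipschitz and equals $|u|$ for $|u|\le1/q$. Its subgradients satisfy
$$\lambda_i\bar a_i\ge\varphi(\bar a_i)\ge\max\{|\bar a_i|,\,q\bar a_i^2\},\tag{6}$$
$$|\lambda_i|\le\min\{2q,\,1+2q|\bar a_i|\}\quad\text{if }|\bar a_i|<1.\tag{7}$$

The next example adapts Nemirovski's idea to binary columns.

**Proposition 3.2.** *For every even $p$ and $\epsilon>0$, there are simple instances with arbitrarily large $n$ and $z_{DOP}=z_{LP}$ on which some run with bounded multipliers has $z(S)\le(\frac p{p+2}+\epsilon)z_{LP}$ for $2^{\Omega_\epsilon(n)}$ iterations.*

*Proof.* Let $m$ be large and even, let $h$ be an integer close to a small fixed fraction of $m$, and let $g$ be the largest integer with $(p-1)g<m-h$. We use a block of $2m$ coordinates, a block of $2h$ coordinates, and $p$ private blocks of $g$ coordinates each. Fix $b\in\{\pm1\}^m$ and $\eta\in\{\pm1\}^{2h}$, both with sum zero. The columns are:

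- the initial column $(\mathbf 1,\mathbf 1,-\mathbf 1)$, and the column $-\mathbf 1$;
- all vectors $(u,\eta,-\mathbf 1)$ with $u\in\{\pm1\}^{2m}$;
- for $j=1,\dots,p$, the column equal to $(-1)^j((b,b),\mathbf 1)$ on the first two blocks, to $1$ on private block $j$, and to $-1$ elsewhere.

The last $p$ columns have diversity $2(m+h)q^2+p(p-1)g$. This equals $z_{LP}$, because $f(u)\le\min\{q^2,(p-1)u\}$.

The first iteration adds the column farthest from the initial one, which is $-\mathbf 1$. By Hoeffding's inequality, we can greedily choose at least $e^{h^2/(2m)}$ vectors $\sigma\in\{\pm1\}^m$ with pairwise inner products at most $h$. For each of them in turn, take
$$\bar a=(0,0,-\mathbf 1),\qquad\lambda=((\sigma,-\sigma),\eta,-(p-1)\mathbf 1).$$
The last $p$ columns have value $\tau-2(p-1)g$. The unique best column is $((-\sigma,\sigma),\eta,-\mathbf 1)$, with value $\tau-2(m-h)$. A column added earlier for $\sigma'$ has value $\tau+2h-2\sigma\cdot\sigma'\ge\tau$, so $\bar a$ and $\lambda$ are indeed optimal.

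Throughout, $z(S)=2(m+h)q^2$. Its ratio to $z_{LP}$ tends to $p/(p+2)$ as $m\to\infty$ and $h/m\to0$. □

This run depends on a poor choice of multipliers. The next two sections remove that dependence.

## 4 A counting linear program

### 4.1 The counter

We first build an LP whose optimum visits all $k$-bit strings as cuts are added. Lexicographic enumeration by cuts is a known device (see, e.g., [5]). Here each cut must also be deep, which we arrange by encoding the strings with a small-bias code [14].

Let $k\ge3$, $\theta=18k^2$ and $N=9k\theta$. Given $b^1,\dots,b^k\in\{\pm1\}^N$ and $s\in\{0,1\}^k$, let $\psi(s)$ be the componentwise product of the $b^j$ with $s_j=1$. Choose the $b^j$ so that
$$|\psi(s)\cdot\psi(s')|\le\theta\qquad\forall s\ne s'.$$
By Hoeffding's inequality, a random choice fails with probability at most $2^k\cdot2e^{-k}<1$.

Order the strings lexicographically. For $t\in\{0,1\}^k$, consider the following LP in $\xi\in[0,1]^k$ and $u^0,\dots,u^k\in[-1,1]^N$:
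$$\begin{aligned}
\max\ &\textstyle\sum_j(5N)^{-j}\xi_j\\
&|u^j_i-u^{j-1}_i|\le2\xi_j,\qquad|u^j_i-b^j_iu^{j-1}_i|\le2(1-\xi_j)&&\forall i,j,\\
&b^j\cdot u^{j-1}\ge\theta+\xi_j&&\forall j,\\
&2u^k_i\ge1&&\forall i,\\
&\psi(s)\cdot u^0\le\theta&&\forall s>t.
\end{aligned}\tag{8}$$
We call the constraints in the last line *cuts*.

**Proposition 4.1.** *Problem (8) is feasible, and every optimal solution satisfies $\xi=t$ and $\psi(t)_iu^0_i\ge1/2$ for all $i$. The optimal value is unchanged if only a suitable set of at most $k$ cuts is kept.*

*Proof.* Put $s^j=(t_1,\dots,t_{j-1},1,0,\dots,0)$. These $k$ strings are distinct, and $s^j>t$ exactly when $t_j=0$.

For $\xi=t$, the first line of constraints says that $u^j$ is the componentwise product of $u^0$ and $\psi(t_1,\dots,t_j,0,\dots,0)$. The second line then reads $\psi(s^j)\cdot u^0\ge\theta+t_j$, and the third reads $\psi(t)_iu^0_i\ge1/2$. Let $J=\{j:s^j\ne t\}$ and set
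$$u^0=\tfrac34\psi(t)+\sum_{j\in J}\beta_j\psi(s^j),$$
where $\beta$ solves $\psi(s^j)\cdot u^0=\theta+t_j$ for $j\in J$.

This system has diagonal entries $N$. In absolute value, its other entries are at most $\theta$ and its right-hand sides are at most $2\theta$. Hence it has a solution with $\|\beta\|_1\le2k\theta/(N-k\theta)=1/4$.

It follows that $\psi(t)_iu^0_i\in[1/2,1]$. In particular $\psi(t)\cdot u^0\ge N/2\ge\theta+1$, which covers an index $j\notin J$. Every string other than $t$ and the $s^j$ has $\psi(s)\cdot u^0\le(3/4+1/4)\theta$. Thus $\xi=t$ is feasible.

Now keep only the cuts $s^j$ with $t_j=0$. Take any feasible point and let $\Delta_j=\sum_{i<j}|\xi_i-t_i|$. By induction, the first line gives $|b^j\cdot u^{j-1}-\psi(s^j)\cdot u^0|\le2N\Delta_j$. So $\xi_j\le2N\Delta_j$ whenever $t_j=0$. For both values of $t_j$ we obtain
$$\xi_j-t_j\le-|\xi_j-t_j|+4N\Delta_j.$$
Multiplying by $(5N)^{-j}$ and summing,
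$$\sum_j(5N)^{-j}(\xi_j-t_j)\le-\Big(1-\frac{4N}{5N-1}\Big)\sum_j(5N)^{-j}|\xi_j-t_j|.$$
The right-hand side is negative unless $\xi=t$. □

### 4.2 Sparse homogeneous form

Reductions to sparse LPs with small coefficients are classical (see, e.g., [10]). We need a version that also controls the effect of violating the constraints. We write $y(A)=\sum_{v\in A}y_v$.

**Proposition 4.2.** *There exist an integer matrix $E$ with $O(k^4)$ rows and columns, a nonnegative integer vector $c$, disjoint sets of variables $I$ and $U$, and sets $A_s$ with $I\subseteq A_s\subseteq I\cup U$, such that for every $t$ the problem*
$$(P_t)\qquad\nu_t=\max\{c\cdot y:\ Ey=0,\ \|y\|_\infty\le1,\ y(A_s)\le0\ \ \forall s>t\}$$
*is feasible and the following hold.*

(i) *The rows and columns of $E$ have $\ell_1$-norm $O(1)$, and $\|c\|_\infty=O(1)$. Every row contains a private variable, which occurs in no other row.*

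(ii) *Every optimal solution is positive on $U\cap A_t$, is negative on $U\setminus A_t$, and has $y(A_t)\ge40k^4$.*

(iii) *If $\|y\|_\infty\le1$, $\|Ey\|_\infty\le\zeta$, and $y(A_s)\le\zeta$ for all $s>t$, then $c\cdot y\le\nu_t+2\zeta$.*

*Proof.* We transform (8) in four steps, keeping all variables in $[-1,1]$.

*Cuts and objective.* Let $U$ consist of $k$ copies of each $u^0_i$ and $k$ copies of each $-u^0_i$. Let $I$ consist of $k\theta$ variables fixed to $-1$. Let $A_s$ contain $I$ and, for each $i$, the copies of $\psi(s)_iu^0_i$. Then $y(A_s)=k(\psi(s)\cdot u^0-\theta)$. Since $k(N/2-\theta)\ge40k^4$, Proposition 4.1 gives (ii).

Represent the objective by a variable $\omega_1$, through $5N\omega_j=\xi_j+\omega_{j+1}$ and $\omega_{k+1}=0$. Write every equation as two inequalities. Apart from the cuts, the coefficients and right-hand sides are integers whose absolute values sum to $O(k^4)$.

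*Sparsity.* Each inequality other than a cut says that a sum of terms $\pm y_v$ and $\pm1$ is nonpositive. Pad it with zeros until the number of terms is a power of two. Compute the mean by a binary tree of equations $2y=y'+y''$, and require the root to be nonpositive. Then give each variable a path of equal copies, one for each occurrence outside the cuts. This produces $O(k^4)$ inequalities with bounded rows, columns and right-hand sides.

*Sensitivity.* With only the cuts from Proposition 4.1, all but $k$ rows have bounded norm, and those have Euclidean norm $O(k^2)$. By Cramer's rule and Hadamard's inequality, a basic optimal dual solution has $\ell_1$-norm at most $2^\ell$, where $\ell=O(k^4)$ is independent of $t$. Violating the inequalities and cuts by $\zeta$ therefore gains at most $2^\ell\zeta$.

Append $\ell$ halving equations $2y'=y$, starting from $\omega_1$, and take the last variable $\omega$ as the objective. The gain is now at most $2\zeta$.

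*Homogenization.* Let the inequalities other than cuts and bounds $|y_v|\le 1$ be $g_i\cdot y\le\beta_i$. Let $D=O(1)$ be an integer with $\|g_i\|_1+|\beta_i|\le D$. Replace each inequality by
$$g_i\cdot y+D\sigma_i+(D-\beta_i)o_i=0,$$
with new variables $\sigma_i,o_i\in[-1,1]$, and maximize $\omega+5D\sum_io_i$. This gives (i).

Every previously feasible point extends to the new problem with all $o_i=1$. Conversely, let $\rho=\sum_i(1-o_i)$. If the equations hold within $\zeta$, the old inequalities hold within $\zeta+2D\rho$. The new objective thus exceeds its value at an extended old optimum by at most
$$2(\zeta+2D\rho)-5D\rho=2\zeta-D\rho.$$
This proves (iii). It also shows that optimal solutions have $\rho=0$, so (ii) is preserved. □

## 5 Runs with arbitrary multipliers

We can now prove the main result.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. For every even $p$ and every $k\ge3$ with $k^4\ge p$, there is a simple instance with $n=\Theta(k^4)$ core variables and $O(n)$ subcubes on which every run satisfies*
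$$z(S)\le\Big(1-\frac{c_0}p\Big)z_{LP}$$
*throughout its first $2^k$ iterations. The implied constants do not depend on $p$.*

Every run will have two stages. It first generates, in some order, a set of $O(n)$ columns that we call the *frame*. The complete frame forces the multipliers to solve $(P_t)$. The run then generates $2^k$ *decoys*, one for each cut. A single further column would close almost the whole gap, but it is never the best column in either stage.

Throughout this section, $\delta>0$ is a sufficiently small absolute constant. Until the end of Proposition 5.5, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\delta$, $k$ or $p$.

### 5.1 The instance

**Equations as sign vectors.** Let $m$ be a power of two with $k^4/\delta\le m<2k^4/\delta$. Pad $E$ to $m$ rows and $2m$ variables, by adding equations $y_v=0$ on new variables and then unused variables. Extend $c$ by zeros. Proposition 4.2(i)–(iii) still hold.

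Let $\kappa=O(1)$ be a sufficiently large power of two, and put $d=2m\kappa$. A block $Y$ of $d$ coordinates contains $\kappa$ coordinates for each variable $v$, grouped in pairs. We write $\hat y\in\mathbb R^Y$ for the vector that repeats $y_v$ on the coordinates of $v$.

Define an $m\times d$ matrix $\hat E$ with exactly one nonzero entry per column, as follows. For every row $i$, exactly $|E_{iv}|$ pairs of $v$ have both entries equal to $\operatorname{sign}E_{iv}$ in that row. Every remaining pair of $v$ has entries $(1,-1)$ in row $\lceil v/2\rceil$. *Mark* $c_v$ of the remaining pairs, and let $\tilde c$ be the indicator vector of the marked coordinates. Each row of $\hat E$ has $O(1)$ nonzero entries, and
$$\hat E\hat y=2Ey,\qquad\tilde c\cdot\hat y=2c\cdot y.$$

Let $H_\ell$ denote the Sylvester–Hadamard matrix of order $\ell$. The set $\mathcal E\subseteq\{\pm1\}^Y$ consists of:

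- the $m$ rows of $H_m\hat E$;
- the *tie vectors* $h\otimes h'$, where $h$ is a row of $H_{2m}$ and $h'$ is a nonconstant row of $H_\kappa$.

The tie vectors form an orthogonal basis of the space orthogonal to all vectors $\hat y$.

For every $e\in\mathcal E$ there is a vector $y^e$ with
$$\|y^e\|_\infty=O(1),\qquad e\cdot y^e=m,\qquad e'\cdot y^e=0\quad\forall e'\in\mathcal E\setminus\{e\}.\tag{9}$$
Indeed, the private variables solve any system $\hat E\hat y=g$ with $\|\hat y\|_\infty\le\|g\|_\infty$. For $e=h\hat E$, take $y^e=\hat y$ with $g=h$. For a tie vector, take $y^e=e/(2\kappa)+\hat y$ with $g=-\hat Ee/(2\kappa)$.

Let $T=(d-m)/4$. Index $\mathcal E$ as $e_{j,l}$, with $1\le j\le T$ and $1\le l\le4$, so that $e_{T,4}$ is a row of $H_m\hat E$.

**Columns.** The core coordinates consist of $Y$, a block $B$ of size $d/2$, blocks $K_0,\dots,K_5$ of size $d$ each, and a block $G$ of size $\lfloor k^4/q\rfloor$.

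Let $h_1,\dots,h_{T+1}$ be distinct nonconstant rows of $H_d$, and let $\chi_1,\chi_2,\chi_3$ be the nonconstant rows of $H_4$. Write $K(j)$ for $K_4$ when $j$ is even and for $K_5$ when $j$ is odd. Define sign patterns of length four by
$$\pi_1=\chi_1,\qquad\pi_j=-\mathbf 1\ \ (j\ge2),$$
$$\pi'_j=(1,1,1,-1)\ \ (j\le T-2),\qquad\pi'_{T-1}=\mathbf 1,\qquad\pi'_T=\chi_1.$$

The frame $\mathcal F$ contains the initial column $a^+=\mathbf 1$ and the column $a^-$, which equals $1$ on $B$ and $-1$ elsewhere. It also contains two *twins* $a^\pm_{j,l}$ for every $(j,l)$:

| Block | Entries of $a^\pm_{j,l}$ |
|---|---|
| $B$ | $-\mathbf 1$ |
| $K_0$ | $-\mathbf 1$ if $j=1$, and $\mathbf 1$ otherwise |
| $K_i$, $i=1,2,3$ | $\chi_i(l)\,h_j$ |
| $K(j)$ | $\pi_j(l)\,h_j$ |
| $K(j+1)$ | $\pi'_j(l)\,h_{j+1}$ |
| $Y$ | $\pm e_{j,l}$ |
| $G$ | $\mathbf 1$ |

There is one exception: in both twins $a^\pm_{T,4}$, the marked coordinates are set to $1$.

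The remaining columns are obtained from $\mathbf 1$ by switching coordinates to $-1$. A *decoy* switches all coordinates of the variables in $I$ and any subset of the coordinates of the variables in $U$. We denote by $a^s$ the decoy that switches exactly the coordinates of the variables in $A_s$. Finally, the column $a^G$ switches exactly $G$.

The decoys form one subcube, so the instance is simple and has $8T+4$ subcubes.

Let $M$ consist of $G$, the marked coordinates, and the coordinates of the variables in $I\cup U$. Then
$$|M|=O(\delta d),\qquad k^4/2\le q|G|\le k^4\le\delta d.$$

### 5.2 Properties of the frame

Give weight $w(a^\pm)=1/4$ to $a^+$ and $a^-$, and weight $w(a^\pm_{j,l})=2^{-\min\{j,T-1\}}/16$ to each twin. These weights sum to one. Let $\varepsilon$ be the total weight of the two twins $a^\pm_{T,4}$. Since $q\le d$, $T\ge d/8$ and $d$ is large,
$$\varepsilon d<1/(8q),\qquad\varepsilon\le2w(a)\quad\forall a\in\mathcal F.$$
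Checking each block shows that
$$a^\circ:=\sum_{a\in\mathcal F}w(a)\,a\quad\text{equals }\varepsilon\tilde c\text{ on }Y,\quad\tfrac12\text{ on }G,\quad0\text{ elsewhere}.\tag{10}$$

That sign vectors can force exponentially small weights is familiar from ill-conditioned matrices [1]. We need a stable form of this phenomenon. Define
$$\mu=\mu(\bar a)=\frac1d\sum_{i\notin G}|\bar a_i|.$$
A *group* is $\{a^+\}$, $\{a^-\}$, or a pair of twins.

**Proposition 5.2.** (i) *For every group $J$ there is a vector $y^J$, supported on $B\cup K_0\cup\dots\cup K_5$, with $\|y^J\|_\infty=O(1/d)$ and $y^J\cdot a=\mathbb 1[a\in J]-w(J)$ for all $a\in\mathcal F$.*

(ii) *If $S\subseteq\mathcal F$ and $\bar a\in\operatorname{conv}S$, then $w(\mathcal F\setminus S)=O(\mu)$.*

*Proof.* (i) Let $v$ assign arbitrary real weights to $\mathcal F$, with total $V$, and put $\bar a=\sum_av(a)a$. Let $d\mu_0$ be the $\ell_1$-norm of $\bar a$ on $B\cup K_0\cup\dots\cup K_5$. Write $v_\pm=v(a^\pm)$, let $v_{j,l}$ be the weight of a pair of twins, and let $V_j=\sum_lv_{j,l}$. In each of these blocks, the mean of $\bar a$ and its coefficient on any $h_j$ are $O(\mu_0)$.

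The means on $B$ and $K_1$ give $v_\pm=V/4+O(\mu_0)$. The mean on $K_0$ then gives $V_1=V/4+O(\mu_0)$. The coefficients of $h_j$ on $K_1,K_2,K_3$ give $v_{j,l}=V_j/4+O(\mu_0)$. Finally, the coefficient of $h_{j+1}$ on $K(j+1)$ gives
$$V_{j+1}=V_j/2+O(\mu_0)\ \ (j\le T-2),\qquad V_T=V_{T-1}+O(\mu_0).$$
The errors form a geometric series. Hence $v(J)-w(J)V=O(\mu_0)$, uniformly over all groups.

The left-hand side is linear in $v$. It therefore defines a linear functional of the restriction of $\bar a$ to these blocks, with norm $O(1/d)$ with respect to $\ell_1$. Its Hahn–Banach extension is $y^J$.

(ii) Now let $v$ be a convex combination supported on $S$. On $Y$, the vector $\bar a$ equals
$$(v_+-v_-)\mathbf 1+\sum_{j,l}\big(v(a^+_{j,l})-v(a^-_{j,l})\big)e_{j,l},$$
up to an error of $\ell_1$-norm at most $2|M|v_{T,4}$. By part (i), $v_+-v_-=O(\mu)$ and $v_{T,4}=\varepsilon+O(\mu)$. Taking inner products with the vectors in (9) shows that the weights of any two twins differ by $O(\mu+\delta\varepsilon)$.

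Together with part (i), this gives $v(a)\ge w(a)/2-O(\mu)$ for every $a\in\mathcal F$. Thus $w(a)=O(\mu)$ for the heaviest column $a\notin S$. The columns of weight at most $w(a)$ have total weight at most $16w(a)$, which proves the claim. □

**Proposition 5.3.** *If $a^G\notin S$, then every $\bar a\in\operatorname{conv}S$ satisfies*
$$\bar a_i=\tfrac12+O(\mu)\quad\forall i\in G,\qquad\Phi(\bar a)\ge|G|\varphi(\tfrac12)+\tfrac12d\mu.\tag{11}$$
*Moreover, $z_{LP}-z(S)\ge qk^4/9$.*

*Proof.* Decoys agree with $a^+$ outside $Y$. Multiplying $\bar a$ by $y^{\{a^-\}}$ therefore shows that $a^-$ has weight $v_-=1/4+O(\mu)$. On $G$ we have $\bar a_i=1-2v_-$. The contribution of $G$ to $\Phi$ is thus at least $|G|\varphi(1/2)-O(\delta d\mu)$. The other coordinates contribute at least $d\mu$, which proves (11).

In particular, $\Phi(\bar a)\ge q|G|/4\ge k^4/8$. On the other hand, replacing $a^+$ by $a^G$ in (10) gives a point with $\Phi=\varepsilon\|\tilde c\|_1<1/8$. The last claim follows. □

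### 5.3 Generation of the frame

**Proposition 5.4.** *Let $a^+\in S\subsetneq\mathcal F$. For every optimal $\lambda$, all best columns belong to $\mathcal F\setminus S$.*

*Proof.* By Proposition 5.3 and (3), a best column violates (5), so it is not in $S$. Let $a'$ be a column outside $\mathcal F$. It switches a set $D\subseteq M$, and $\lambda\cdot a'=\lambda\cdot\mathbf 1-2\lambda(D)$. We show that some frame column has a smaller value. Fix an optimal convex combination $\bar a$, with weights $v_\pm$ on $a^\pm$.

*Case 1: $v_+v_-=0$.* Here the multipliers may be arbitrarily large. We show that $a^-$ is better than $a'$, that is, $\lambda(B^c)>\lambda(D)$. Let $\beta=v_++v_-$.

Suppose that $\beta=1$. If $\bar a=a^-$, then $\lambda$ is negative on $B^c$, and $a^+$ violates (5). So $\bar a=a^+$, all multipliers are positive, and the claim holds.

Suppose that $\beta<1$. Then $\bar a$ equals $2\beta-1$ on $B$ and has mean $\pm\beta$ on each of $K_1,\dots,K_5$. Condition (5) for $a^+$ gives $\lambda(B^c)\ge\sum_i\lambda_i\bar a_i-\lambda(B)$. By (6) and (7), $\lambda_i\le\lambda_i\bar a_i+2q$ for every $i$. Using (6) and convexity of the square,
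$$\lambda(B^c)-\lambda(D)\ge qd\Big(5\beta^2+\tfrac12(2\beta-1)^2\Big)-\lambda(B)-2q|M|.$$
If $\beta<1/2$, then $\lambda(B)\le0$ and the bracket is at least $5/14$. If $\beta\ge1/2$, then $\lambda(B)\le qd$ by (7) and the bracket is at least $5/4$. In both cases the right-hand side is at least $qd/4-2q|M|>0$.

*Case 2: $v_+,v_->0$.* Now $\lambda\cdot\mathbf 1=\tau$, and $|\bar a_i|<1$ outside $B$. Put
$$\Pi=\sum_{i\in M}|\lambda_i|,\qquad\sigma^2=\frac1d\sum_{i\notin G}\bar a_i^2,\qquad R=\tau-\min_{a\in\mathcal F}\lambda\cdot a\ge0.$$
Since $\lambda\cdot a'\ge\tau-2\Pi$, it suffices to prove $R>2\Pi$.

Let $W=w(\mathcal F\setminus S)$. Then $\varepsilon/2\le W=O(\mu)$ by Proposition 5.2, so $\mu>0$. From (5), (6), (10) and (11),
$$RW\ge\sum_{a\in\mathcal F}w(a)(\tau-\lambda\cdot a)=\lambda\cdot(\bar a-a^\circ)\ge d\max\{\mu,q\sigma^2\}-O(\mu)\Pi.$$
The Cauchy–Schwarz inequality gives $\mu\le3\sigma$. Hence
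$$R\ge\Omega(d)\max\{1,q\sigma\}-O(\Pi).$$
On the other hand, (7) and Cauchy–Schwarz give
$$\Pi\le|M|+2q\sigma\sqrt{|M|d}+2q|G|=O(\sqrt\delta)\,d\max\{1,q\sigma\}.$$
For small $\delta$, it follows that $R>2\Pi$. □

### 5.4 Generation of the decoys

**Proposition 5.5.** *Let $t\in\{0,1\}^k$ and $S=\mathcal F\cup\{a^s:s>t\}$. For every optimal $\lambda$, the unique best column is $a^t$.*

*Proof.* Let $\bar a$ be optimal. Comparing (11) with $\Phi(a^\circ)$ gives $d\mu\le2\varepsilon\|\tilde c\|_1<1/q$. Outside $G$ we thus have $|\lambda_i|\le1$ and $\lambda_i\bar a_i=|\bar a_i|$. On $G$ we have $|\bar a_i|<1$ by (11), so $|\lambda(G)|\le2q|G|\le2k^4$.

*A lower bound on $\tau$.* Let $y^*$ be optimal for $(P_t)$, with value zero on the padding variables. Let $\lambda''$ equal $\hat y^*$ on $Y$, $\lambda$ on $G$, and zero elsewhere.

On each group $J$, the quantity $\lambda''\cdot a-\lambda(G)$ is a constant $\gamma_J$. This constant is $O(\delta d)$ for $\{a^+\}$, $\{a^-\}$ and the pair $(T,4)$, and it is zero for all other groups. Put
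$$\lambda'=\lambda''-\sum_J\gamma_Jy^J.$$
By Proposition 5.2(i), $|\lambda'_i|\le1$ outside $G$, and $\lambda'\cdot a$ is constant on $\mathcal F$. Its value there is $\lambda'\cdot a^\circ=\lambda(G)/2+2\varepsilon\nu_t$. The decoys in $S$ have at least this value, because $y^*(A_s)\le0$. Therefore
$$\tau=\lambda\cdot\bar a\ge\lambda'\cdot\bar a\ge\lambda(G)/2+2\varepsilon\nu_t.$$

Call $\lambda\cdot a-\tau\ge0$ the *slack* of $a\in S$. Let $Z_0$ be the slack of $a^+$, and let $Z$ be the total slack of all twins. Averaging the slacks with weights $w$ gives
$$\tfrac14Z_0+\tfrac\varepsilon2Z\le\lambda\cdot a^\circ-\tau\le\varepsilon(\tilde c\cdot\lambda_Y-2\nu_t),\tag{12}$$
where $\lambda_Y$ is the restriction of $\lambda$ to $Y$.

*The multipliers solve $(P_t)$.* Let $y_v\in[-1,1]$ be the mean of $\lambda_Y$ over the coordinates of $v$. The slacks of two twins differ by $2e_{j,l}\cdot\lambda_Y$. For the pair $(T,4)$, this holds with the marked coordinates of $e_{T,4}$ set to zero. Expanding $\lambda_Y-\hat y$ in the tie vectors gives
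$$\|\lambda_Y-\hat y\|_\infty\le Z/d.$$

The marked part of $e_{T,4}$ is orthogonal to $\hat y$, so its inner product with $\lambda_Y$ is at most $Z$ in absolute value. Thus $\|H_m\hat E\lambda_Y\|_1\le2Z$. It follows that $\|\hat E\lambda_Y\|_\infty\le2Z/m$, and hence $\|Ey\|_\infty=O(Z/d)=O(\delta Z)$.

For $s>t$, the slack of $a^s$ is nonnegative, which gives $2\kappa\,y(A_s)\le Z_0+2|M|Z/d$. Proposition 4.2(iii) now yields
$$\tilde c\cdot\lambda_Y\le2c\cdot y+|M|Z/d\le2\nu_t+O(Z_0+\delta Z).$$
Substituting in (12),
$$\tfrac14Z_0+\tfrac\varepsilon2Z\le O(\varepsilon Z_0+\varepsilon\delta Z).$$
Since $\varepsilon\le\delta$ and $\delta$ is small, this forces $Z_0=Z=0$. So $\lambda_Y=\hat y$, and $y$ is feasible for $(P_t)$. By (12), it is optimal.

*Pricing.* We have $\lambda\cdot\mathbf 1=\tau$. By Proposition 4.2(ii), $a^t$ is the unique best decoy, and its value is at most $\tau-80\kappa k^4$. Frame columns have value at least $\tau$. The column $a^G$ has value $\tau-2\lambda(G)\ge\tau-4k^4$. □

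*Proof of Theorem 5.1.* Fix $\delta$, so that $n=\Theta(k^4)$. By Proposition 5.4, every run first completes the frame. By Proposition 5.5, it then adds the $2^k$ decoys $a^t$ in decreasing lexicographic order. During all these iterations $a^G\notin S$. Since $z_{LP}\le nq^2$, Proposition 5.3 gives a relative gap of at least $k^4/(9nq)=\Omega(1/p)$. □

### 5.5 Consequence for the heuristic

The heuristic of [13, Section 4.2] selects $p$ solutions from the pool that is available at convergence or at the time limit. For large $p$, the gap in Theorem 5.1 is also a loss against the integer optimum.

**Corollary 5.6.** *There are absolute constants $p_0,c_1>0$ such that, for even $p\ge p_0$, the following holds on the instances of Theorem 5.1. Any $p$ columns taken from the pool after at most $2^k$ iterations of any run have diversity at most $(1-c_1/p)z_{DOP}$.*

*Proof.* Replace $a^+$ by $a^G$ in (10). Round every multiplicity $p\,w(a)$ down, and assign the remainder to $a^G$. The weights decay geometrically, so the total change is $O(\log p)$. Every frequency is then $q+O(\log p)$, and hence $z_{DOP}\ge nq^2-O(n\log^2p)$.

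Any selection from the pool has diversity at most $z(S)$, which is at most $nq^2-\Omega(nq)$ by Proposition 5.3. The claim follows for large $p$. □

## 6 Conclusions and Future Work

For even $p$, the relative gap that the algorithm of [13] can guarantee in polynomially many iterations is $\Theta(1/p)$. Every rule with bounded optimal multipliers attains this order, and no rule with optimal multipliers improves it. This includes central optimal dual solutions, as sought by a barrier method without crossover. For fixed even $p$, a polynomial bound at arbitrary accuracy therefore requires a change to the algorithm beyond the choice of optimal dual solutions or faster pricing.

The constant $c_0$ is small and has not been optimized. The lower bounds are proved only for even $p$. They do not cover pricing at nonoptimal multipliers, larger initial pools, or adding several columns per iteration. It remains open whether the best rule improves on the constant $2$ in the threshold $2/p$, and whether a similar stall can occur when the underlying problem is the assignment problem.
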